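# Asymptotic Limits of Radius Calibration for Union-of-Balls Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexeenko and Bitar build an uncertainty set from $m$ balls centered at sampled points. They calibrate the common radius on $n$ further samples, so that the set has mass in $[\alpha,\alpha+\varepsilon]$ with high confidence. We ask how much is gained by also using the centers for calibration. Our results are asymptotic and concern the worst case over distributions with a density: $\alpha$ is fixed, $m\to\infty$, $n/m$ has a finite limit, and $\varepsilon$ is of order $m^{-1/2}$. Let $L=\ln\frac1{1-\alpha}$ and $\kappa=1+L/\alpha$. We construct a rule that does as well as the empirical quantile would with $n+m/\kappa$ training samples, uniformly over dimensions and norms. When $n=o(m)$, no rule does better, even on the real line. For every limiting ratio $n/m$, no rule does better than $n+6m/(\alpha L)$ training samples. In particular, calibrating without a training sample multiplies the asymptotic sample size requirement by exactly $\kappa>2$.

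## I. Introduction

A chance constraint $\Pr(f(x,u)\le0)\ge\alpha$ follows from the robust constraint

$$f(x,u)\le 0\quad\forall u\in\mathcal U$$

whenever $\mathcal U\subset\mathbb R^d$ has mass at least $\alpha$ under the law $P$ of $u$. If $P$ is unknown, this set must be learned. Alexeenko and Bitar [1] draw an i.i.d. *shape sample* $\bar u_1,\dots,\bar u_m$ and consider

$$\mathcal U(r)=\bigcup_{i=1}^m B(\bar u_i,r),\qquad \pi(r)=P(\mathcal U(r)).$$

They choose the radius $\hat r$ as an empirical quantile of the distances from an independent *training sample* $u_1,\dots,u_n$ to the centers. They prove that

$$\alpha\le\pi(\hat r)\le\alpha+\varepsilon \tag{1}$$

with probability $1-\delta$ once $n$ is of order $\varepsilon^{-2}\ln(2/\delta)$, whatever the dimension.

This analysis treats the centers as fixed. Yet they are also draws from $P$, and their mutual distances carry information about $\pi$. When $m$ is large, one might hope to calibrate as if there were $n+m$ training points, or to omit the training sample. We study how far such an improvement can go.

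### A. Contribution and Related Work

Write $\beta=1-\alpha$, $L=\ln(1/\beta)$ and $\kappa=1+L/\alpha$. In the asymptotic regime of Assumption 1 below, we prove the following for distributions with a density.

- Each center can be made to count as $1/\kappa$ training points, uniformly over the dimension, norm and distribution (Theorem 1).
- If $n=o(m)$, this value is optimal among all radius rules, including randomized ones (Theorem 2(i)).
- For any finite limit of $n/m$, a center is worth at most $6/(\alpha L)$ training points in the worst case (Theorem 2(ii)). Its value is therefore of order $1/\ln(1/\beta)$ at high reliability.

Calibration by order statistics goes back to Wilks [2]. It underlies split conformal prediction [3] and learning-based robust optimization [4]. Areces et al. [5] prove lower bounds of order $n^{-1/2}$ on the coverage error of conformal sets. The question here concerns the data that define the shape of the set.

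Unions of sample-centered balls were introduced by Devroye and Wise [6], and Baíllo, Cuevas and Justel [7] proposed cross-validating the radius. The leave-one-out estimate of $1-\pi(r)$ extends the Good–Turing estimator [8]. At a fixed radius, Maurer [9] and Chatterjee, Diaconis and Holmes [10] bound its mean squared error by $O(1/m)$ in general metric spaces. They also show that $\pi(r)$ itself need not concentrate. Yi [11] obtains minimax rates, up to constants, for Good–Turing estimation with neighborhoods. Our Proposition 1 describes the limit laws at a data-dependent radius, along arbitrary sequences of dimensions and distributions, with the sharp bound on their variance.

In the discrete missing-mass problem, the corresponding normal limit is due to Esty [12]. Zhang [13] derived information bounds for sums of unobserved variables in Poisson mixtures. It was recently shown [14] that the minimax mean squared error for the discrete missing mass is $(0.608\ldots+o(1))/m$, already for nearly uniform laws. This constant equals $\max_\alpha\alpha\beta\kappa$. Our Proposition 2 transfers Zhang's bound to radius calibration, and Theorem 2(i) is a level-by-level counterpart of [14]. The principal new results are Theorem 1, which shows that no geometry is harder than this essentially discrete example, and the two-sample bound of Theorem 2(ii).

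### B. Organization

Section II defines the problem and the proposed rule. Section III proves the guarantee for that rule, Section IV proves the lower bounds, and Section V concludes.

### C. Notation

Balls $B(u,r)$ are closed and taken in a given norm on $\mathbb R^d$. We write $M(r)=1-\pi(r)$ for the uncovered mass. The variable $Z$ is standard normal, with distribution function $\Phi$. The symbols $o_P$ and $O_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in law.

## II. Radius Calibration

### A. Rules and Their Confidence

**Definition 1.** A *rule* is a measurable function $\hat r$ of the two samples and, possibly, of independent randomness. Its *confidence* is the infimum of the probability of (1) over all $P$ with a Lebesgue density on $\mathbb R^d$. The probability is over both samples and the randomness of the rule.

**Assumption 1.** The level $\alpha\in(0,1)$ is fixed, $m\to\infty$, $n/m\to c\in[0,\infty)$, and $\varepsilon\sqrt m/2\to x\in(0,\infty)$.

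Our benchmark is the empirical quantile of [1] at level $\alpha+\varepsilon/2$. With $\nu$ training points, its mass is distributed as a uniform order statistic [2]. As $\nu\to\infty$ and $\varepsilon\to0$, its confidence is therefore $\Gamma(\nu)+o(1)$, where

$$\Gamma(\nu)=2\Phi\Big(\frac\varepsilon2\sqrt{\frac{\nu}{\alpha\beta}}\Big)-1 .$$

### B. A Rule That Uses Both Samples

For a finite set $T$, let $R_T(u)$ be the distance from $u$ to $T\setminus\{u\}$. Rank the points of $T$ by decreasing $R_T$, breaking ties by index. Let $r_k(T)$ be the value of $R_T$ at rank $k$. We write $S$ for the shape sample and $r_k=r_k(S)$.

Set $k=\lceil m(\beta-\varepsilon/2)\rceil$, and let $H$ be the fraction of training points outside $\mathcal U(r_k)$. The proposed rule is

$$\hat r=r_{\hat k},\qquad \hat k=k+\lceil\omega(k-mH)\rceil,\qquad \omega=\frac{n}{n+m/\kappa}, \tag{2}$$

with $\hat k$ clipped to $\{1,\dots,m\}$. If $n=0$, we take $\hat k=k$. Thus the rule starts from the cross-validated radius and uses the training sample to correct its rank.

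### C. The Proximity Graph

Let $G_T(r)$ be the graph on $T$ that joins points at distance at most $r$. Let $I_T(r)$ count its isolated vertices. Let $D_T(r)$ count its two-vertex components, which we call *doublets*. By definition,

$$r=r_k(T)\iff \#\{u\in T:R_T(u)>r\}<k\le\#\{u\in T:R_T(u)\ge r\}. \tag{3}$$

Spheres are $P$-null, so the pairwise distances in a sample are almost surely distinct. At most two points then share a value of $R_T$, and

$$k-2\le I_T(r_k(T))\le k-1. \tag{4}$$

We also use the following *ball estimate*. If $T$ consists of $s$ draws independent of $u$, then $P(B(u,R_T(u)))$ is distributed as the minimum of $s$ uniform variables. It exceeds $5\ln s/s$ with probability at most $s^{-5}$. By a union bound, the largest mass of a nearest-neighbor ball in a sample of size $s$ has expectation $O(\ln s/s)$.

## III. Asymptotic Statistical Guarantees

**Theorem 1.** *Under Assumption 1, rule (2) has confidence at least $\Gamma(n+m/\kappa)-o(1)$. The remainder is uniform over all dimensions and norms.*

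Throughout this section, the dimension, norm and density may depend on $m$ arbitrarily, and $k$ is any sequence with $k/m\to\beta$. The main step is to show that the error of cross-validation is governed by the fraction of centers that lie in doublets,

$$\theta_m=2D_S(r_k)/m .$$

**Proposition 1.** *Along any subsequence on which $\theta_m\Rightarrow\theta$, we have $0\le\theta\le\beta L$ almost surely, and*

$$\sqrt m\,\big(M(r_k)-k/m\big)\Rightarrow\sqrt{\alpha\beta+\theta}\;Z,$$

*with $Z$ independent of $\theta$.*

The largest variance allowed here is $\alpha\beta+\beta L=\alpha\beta\kappa$. Because one point can be the nearest neighbor of most of the sample, we cannot appeal to local dependence. Instead, we compute moments by adding fresh points and counting subsets, a device familiar from scenario optimization [15]. Two lemmas on doublets come first.

**Lemma 1.** $\theta_m\le\beta L+o_P(1)$.

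*Proof.* Let $h(y)=y\ln(1/y)$ on $[0,1]$, with $h(0)=0$. Fix $\eta>0$, condition on $\bar u_1,\bar u_2$, and put $r=\|\bar u_1-\bar u_2\|$. We show that

$$\Pr\big(2D_S(r)/m>h(I_S(r)/m)+\eta\big)=O(m^{-3}), \tag{5}$$

with a constant depending only on $\eta$. Since $r_k$ is a pairwise distance, a union bound and (4) then give the lemma.

Call $u$ *light* if $P(B(u,r))\le m^{-3/4}$. Reveal $\bar u_1$, $\bar u_2$, and the indices and positions of all sample points that are not light. Denote this information by $\mathcal H$. The remaining $\nu$ *hidden* points are conditionally i.i.d. with law $P'=P(\cdot\mid\text{light})$.

For $j=0,1$, let $F_j$ count the hidden points that have no revealed neighbor and exactly $j$ hidden neighbors in $G_S(r)$. With probability $1-O(m^{-3})$, every revealed point of index at least 3 has two or more neighbors. On this event,

$$I_S(r)=F_0,\qquad 2D_S(r)\le F_1+2. \tag{6}$$

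Let $\mathcal V$ be the set of locations with no revealed neighbor, and put $a(u)=P'(B(u,r))$. For $\nu\ge2$,

$$E[F_0\mid\mathcal H]=\nu\int_{\mathcal V}(1-a)^{\nu-1}dP',\qquad E[F_1\mid\mathcal H]=\nu\int_{\mathcal V}(\nu-1)a(1-a)^{\nu-2}dP'.$$

The inequalities $a\le-\ln(1-a)$ and $\binom\nu2a^2(1-a)^{\nu-2}\le1$ give

$$(\nu-1)a(1-a)^{\nu-2}\le h\big((1-a)^{\nu-1}\big)+2/\nu .$$

Jensen's inequality and $\nu\le m$ now yield

$$E[F_1\mid\mathcal H]\le m\,h\big(E[F_0\mid\mathcal H]/m\big)+2. \tag{7}$$

This is trivial when $\nu\le1$.

Consider the Doob martingale of $F_j$ that starts from $\mathcal H$ and exposes the points in order. Redrawing a hidden point from $P'$ changes $F_j$ by at most one plus its old and new degrees. Without conditioning on $\mathcal H$, the degree of a light point is stochastically dominated by $2+\mathrm{Bin}(m,m^{-3/4})$. Each martingale increment therefore has $L^{24}$ norm $O(m^{1/4})$.

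Burkholder's inequality [16] implies $\|\sum_i\Delta_i\|_p\le C_p(\sum_i\|\Delta_i\|_p^2)^{1/2}$ for martingale increments $\Delta_i$ and $p\ge2$. Hence $\|F_j-E[F_j\mid\mathcal H]\|_{24}=O(m^{3/4})$. By Markov's inequality, this deviation exceeds $m^{7/8}$ with probability $O(m^{-3})$. Together with (6), (7) and the uniform continuity of $h$, this proves (5). ∎

**Lemma 2.** *Let $S^+$ consist of $S$ and $p=O(\sqrt m)$ further independent draws, and let $w=\lceil m^{2/3}\rceil$. Then*

$$\max_{|i-k|\le w}\big|D_{S^+}(r_i(S^+))-D_S(r_k)\big|=o_P(m).$$

*Proof.* Put $r'=r_{k+w}(S^+)$ and $r''=r_{k-w}(S^+)$. We first show that $D_{S^+}$ varies by $o_P(m)$ on $[r',r'']$. A doublet created in this interval uses two points that are isolated at $r'$ but not at $r''$. By (4), there are at most $2w+1$ such points.

A doublet of $G_{S^+}(r')$ is destroyed in the interval only if one of its points, say $u$, has a second neighbor within $r''$. Let $v$ be the other point, and put $T=S^+\setminus\{v\}$. Then $R_T(u)\in(r',r'']$, and

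$$I_T(r')=I_{S^+}(r')+1\le k+w,\qquad I_T(r'')\ge I_{S^+}(r'')\ge k-w-2 .$$

So the rank of $u$ in $T$ lies between $k-w-1$ and $k+w$. Also $v\in B(u,R_T(u))$. Thus $v$ belongs to a union of $2w+2$ nearest-neighbor balls determined by $T$ alone. Summing over $v$ and using the ball estimate, the expected number of these destroyed doublets is $O(w\ln m)=o(m)$.

Next, let $A$ count the points of $S^+$ that are new or have a new point among their two nearest neighbors. Exchangeability gives $EA\le3p$. Every other point has the same two nearest neighbors in $S$ and $S^+$. Consequently, for all $r$,

$$|I_S(r)-I_{S^+}(r)|\le A,\qquad |D_S(r)-D_{S^+}(r)|\le A .$$

The first inequality and (4) show that $r_k(S)\in[r',r'']$ with probability tending to one. The second completes the proof. ∎

*Proof of Proposition 1.* The bound on $\theta$ is Lemma 1. Fix $s>0$, let $p=\lfloor s\beta\sqrt m\rfloor$ and $N=m+p$, and take $S^+$ as in Lemma 2.

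Call a $p$-subset $\mathcal B\subset S^+$ *missed* if each of its points is farther than $r_k(T)$ from $T=S^+\setminus\mathcal B$. Let $\mathcal N$ count the missed subsets. By exchangeability,

$$E\,M(r_k)^p=E\mathcal N\Big/\binom Np. \tag{8}$$

A missed subset is a union of components of $G_{S^+}(r_k(T))$. Let $\mathcal N_l$ count the missed subsets that consist of $p-l$ isolated vertices and $l$ other vertices of this graph. For each of them, (3) gives

$$r_k(T)=\rho_l:=r_{k+p-l}(S^+).$$

The radius therefore depends on the subset only through $l$.

Write $D_l=D_{S^+}(\rho_l)$. The $l$ other vertices form either $l/2$ doublets or fewer than $l/2$ components. By (4),

$$\mathcal N_l\le\binom{k+p-l}{p-l}\bigg[\mathbf 1\{l\text{ even}\}\binom{D_l}{l/2}+\sum_{i<l/2}\binom Ni\bigg]. \tag{9}$$

Conversely, let $l$ be even. Remove from $G_{S^+}(\rho_l)$ any $p-l$ isolated vertices and any $l/2$ doublets that avoid the unique edge of length $\rho_l$. By (3), the remaining set $T$ has $r_k(T)=\rho_l$, so the removed set is missed. Hence

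$$\mathcal N_l\ge\binom{k+p-l-2}{p-l}\binom{\max(D_l-1,0)}{l/2}. \tag{10}$$

Divide (9) and (10) by $\binom{k+p}p$. For fixed $l$, both leading binomial coefficients become $(1+o(1))(p/k)^l$. Moreover $m(p/k)^2\to s^2$, and Lemma 2 gives $D_l=m\theta_m/2+o_P(m)$. Thus

$$\frac{\mathcal N_{2i}}{\binom{k+p}p}=\frac{(s^2\theta_m/2)^i}{i!}+o_P(1),\qquad \frac{\mathcal N_{2i+1}}{\binom{k+p}p}\to0 .$$

For every $1\le l\le p$, (9) also gives the deterministic bound

$$\frac{\mathcal N_l}{\binom{k+p}p}\le\Big(\frac pk\Big)^l\sum_{i\le l/2}\binom Ni\le\Big(\frac pk\Big)^l\Big(\frac{2eN}l\Big)^{l/2}\le\Big(\frac Cl\Big)^{l/2},$$

where $C$ does not depend on $m$ or $l$. This bound is summable in $l$, so $E\mathcal N/\binom{k+p}p\to Ee^{s^2\theta/2}$. Finally,

$$\binom{k+p}p\Big/\binom Np=\prod_{i=1}^p\frac{k+i}{m+i}=(k/m)^p\,e^{s^2\alpha\beta/2+o(1)} .$$

Substituting in (8), we obtain

$$E\big(mM(r_k)/k\big)^p\to Ee^{s^2(\alpha\beta+\theta)/2}\qquad\text{for every }s>0. \tag{11}$$

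Let $Y_m=\beta\sqrt m\ln(mM(r_k)/k)$, and let $Y$ be any subsequential limit in law on $[-\infty,\infty]$. Applying (11) at larger values of $s$ shows that $Y<\infty$ and gives uniform integrability. Hence $Ee^{sY}$ equals the right side of (11). Letting $s\downarrow0$ shows that $Y>-\infty$ almost surely.

A moment generating function that is finite on $(0,\infty)$ determines the law. So $Y$ is distributed as $\sqrt{\alpha\beta+\theta}\,Z$. Since $\sqrt m(M(r_k)-k/m)=Y_m+o_P(1)$, the proof is complete. ∎

To analyze the correction in (2), we need the effect of changing the rank.

**Lemma 3.** *If $j$ is a deterministic integer sequence with $0\le j=O(\sqrt m)$, then $M(r_{k+j})-M(r_k)=j/m+o_P(m^{-1/2})$.*

*Proof.* For $a\notin S$, put $\ell(a)=\#\{u\in S:R_S(u)\ge R_S(a)\}$. The difference in question is the mass $W$ of the *window* $\{a:k\le\ell(a)<k+j\}$.

Add one fresh point $a$, and write $R^+$ for nearest-neighbor distances in the enlarged sample. For $u\in S$, we have $R_S(u)\ge R_S(a)$ if and only if $R^+(u)\ge R^+(a)$. So if $a$ has rank $i$ in the enlarged sample, then $\ell(a)\in\{i-1,i\}$. Exchangeability gives $EW=j/m+O(1/m)$.

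Now add two fresh points $a,b$, forming $S^+$ with nearest-neighbor distances $R^+$. The probability that both lie in the window is $EW^2$. By the ball estimate, the part of this event on which $\|a-b\|\le\max(R_S(a),R_S(b))$ has probability $O(EW\ln m/m+m^{-5})=o(1/m)$.

On the remaining part, $R^+(a)=R_S(a)$ and $R^+(b)=R_S(b)$. At the cost of a factor two, suppose that $R^+(a)<R^+(b)$. Define

$$\mathcal A=\{u\in S^+\setminus\{a\}:R^+(u)\ge R^+(a)\},$$

and let $\mathcal A'$ contain the points of $\mathcal A$ whose nearest neighbor is not $a$. Both sets are determined by $S^+$ and $a$. We have $b\in\mathcal A'$ and $|\mathcal A|=\ell(a)+1$. The rank $i$ of $a$ in $S^+$ satisfies $|\mathcal A|\in\{i-1,i\}$, so $k+1\le i\le k+j+1$.

All points counted by $\ell(b)\ge k$ lie in $\mathcal A\setminus\{b\}$. A point $u\in\mathcal A'$ with $R^+(u)<R^+(b)$ has its nearest neighbor in $S$, so it is not counted. There are therefore at most $i-1-k$ such points. Allowing for a tie, this leaves at most $i-k+1$ choices of $b$.

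Summing over $i$ gives at most $(j+3)^2/2$ ordered pairs $(a,b)$ in $S^+$. By exchangeability, $EW^2\le(j+3)^2/m^2+o(1/m)$. Hence $\operatorname{Var}W=o(1/m)$. ∎

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence of dimensions, norms and densities, and a subsequence on which $\theta_m\Rightarrow\theta$. Put

$$Z_m=\sqrt m\,(M(r_k)-k/m),\qquad Z'_m=\omega\sqrt m\,(H-M(r_k)),$$

with $Z'_m=0$ if $n=0$. Given $S$, the count $nH$ is binomial with parameter $M(r_k)=\beta+o_P(1)$. So $Z'_m$ is asymptotically independent of $Z_m$ and centered normal, with variance $c\alpha\beta/(c+1/\kappa)^2$. When $c=0$, it tends to zero.

In particular, $\hat k-k=O_P(\sqrt m)$. Since $M(r_i)$ is monotone in $i$, applying Lemma 3 on finite grids makes it uniform over $|i-k|\le C\sqrt m$ for each $C$. Therefore

$$\sqrt m\,\big(M(r_{\hat k})-k/m\big)=(1-\omega)Z_m-Z_m'+o_P(1).$$

By Proposition 1, the limit is a mixture of centered normal laws with variances

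$$\frac{\kappa^{-2}(\alpha\beta+\theta)+c\alpha\beta}{(c+1/\kappa)^2}\le\frac{\alpha\beta}{c+1/\kappa}.$$

Event (1) is $|M(r_{\hat k})-(\beta-\varepsilon/2)|\le\varepsilon/2$, and $k/m=\beta-\varepsilon/2+O(1/m)$. The theorem follows. ∎

## IV. Lower Bounds

**Theorem 2.** *Fix any dimension $d\ge1$ and any norm. Under Assumption 1, the confidence of every sequence of rules is at most*

*(i) $\Gamma(m/\kappa)+o(1)$, if $c=0$;*

*(ii) $\Gamma\big(n+6m/(\alpha L)\big)+o(1)$, for every $c\in[0,\infty)$.*

Part (i) matches Theorem 1 exactly. In part (ii), the coefficient of $n$ is exact. The coefficient of $m$ exceeds $1/\kappa$ by the factor $6(\alpha+L)/(\alpha^2L)$, which is at most $12/\alpha^2$ and tends to 6 as $\alpha\to1$.

The hard distributions consist of many separated clusters with random weights, together with one large ball in which the radius can be adjusted. A successful rule must then estimate the weight of the clusters that contain no center.

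### A. Reduction to a Poisson Mixture

Call a probability density $q$ on a bounded subinterval of $(0,\infty)$ *admissible* if $\lambda\sim q$ satisfies $E[\lambda e^{-\lambda}]=\beta\mu$, where $\mu=E\lambda$. Given $\lambda$, let $X$ and $Y$ be independent Poisson variables with means $\lambda$ and $c\lambda$. A tilde denotes conditional expectation given $O=(X,Y)$.

Put $w=\mathbf 1\{X=0\}-\beta$ and $\xi=\lambda w$, so that $E\xi=0$. For a square-integrable $\psi=\psi(\lambda)$ with $E\psi=0$ and $\tilde\psi\ne0$, define

$$\sigma^2=E(\xi-\tilde\xi)^2,\qquad g=E[(\xi-\tilde\xi)\psi],\qquad J=E\tilde\psi^2,\qquad V=\frac{\sigma^2+g^2/J}{\mu}.$$

The numerator of $V$ is Zhang's information bound [13] for the direction $\psi$.

**Proposition 2.** *In the setting of Theorem 2, for every such $q$ and $\psi$, every sequence of rules has confidence at most $\Gamma(m\alpha\beta/V)+o(1)$.*

We use the following case of the local asymptotic minimax theorem [17, Theorem 8.11].

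**Theorem 3 (Hájek, Le Cam).** *Consider $K$ i.i.d. observations from a model with real parameter $t$, differentiable in quadratic mean at $0$ with information $J>0$. Let $F:\mathbb R\to[0,1]$ be even and nonincreasing on $[0,\infty)$, and let $g\in\mathbb R$. For any statistics $T_K$,*

$$\inf_{\mathcal T\subset\mathbb R\text{ finite}}\ \limsup_{K\to\infty}\ \min_{\tau\in\mathcal T}E_{\tau/\sqrt K}F(T_K-g\tau)\le EF(gZ/\sqrt J).$$

Randomized statistics are covered by attaching an independent uniform variable to each observation.

*Proof of Proposition 2.* The value $V$ is continuous in $\psi\in L^2$, so we may assume that $\psi$ is bounded. By dominated convergence, $V$ is then continuous in $c\ge0$. It therefore suffices to prove the bound with $\sigma,g,J$ computed at $c+2\zeta$, for arbitrarily small $\zeta>0$.

*Step 1: the distribution.* Fix $\gamma\in(0,1)$ and $\tau\in\mathbb R$. Let $K=\lceil(1-\gamma)m/\mu\rceil$ and $t=\tau/\sqrt K$. Pass to a subsequence that attains the limit superior of the confidence and on which $K$ increases strictly.

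Draw $\lambda_1,\dots,\lambda_K$ independently from the density $(1+t\psi)q$, and put $\Lambda=\sum_j\lambda_j$. Take fixed points $z_0,\dots,z_K$ at mutual distances at least $5m^2$, and set

$$P=\gamma\,\mathrm{Unif}\,B(z_0,m^2)+(1-\gamma)\sum_{j=1}^K\frac{\lambda_j}{\Lambda}\,\mathrm{Unif}\,B(z_j,1).$$

This law has a density. The confidence of a rule is at most its success probability averaged over the $\lambda_j$.

*Step 2: the observations.* Give cluster $j$ two independent Poisson processes of rate $\lambda_j$, one for each sample. Each sample point is assigned to the large ball with probability $\gamma$. Otherwise, it is assigned to the cluster of the next arrival among the processes for its sample. Its position in the assigned ball is uniform. This produces independent i.i.d. samples from $P$.

Let $\mathcal F$ contain the auxiliary randomness, the shape arrivals up to time $1+\zeta$, and the training arrivals up to time $c+\zeta$. With probability tending to one, these arrivals suffice to generate both samples. We work on this $\mathcal F$-measurable event and set all statistics to zero outside it.

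Let $X_j$ count the shape arrivals of cluster $j$ up to time 1, and let $Y_j$ count its other revealed arrivals. The pairs $O_j=(X_j,Y_j)$ are i.i.d., with likelihood ratio $1+t\tilde\psi$ relative to $t=0$. This model is differentiable in quadratic mean, with information $J$. Given the $O_j$, the rest of $\mathcal F$ has a known law that does not depend on the $\lambda_j$.

*Step 3: calibration implies estimation.* Put

$$w_j'=\mathbf 1\{\text{cluster }j\text{ contains no center}\}-\beta,\qquad \Xi=\sum_j\lambda_jw_j'.$$

The number of centers in the clusters differs from $\sum_jX_j$ by $O_P(\sqrt m)$. Hence $w_j'=\mathbf 1\{X_j=0\}-\beta$ for all but $O_P(\sqrt m)$ indices. It follows that $\Xi=O_P(\sqrt m)$. Also $\Lambda=(1-\gamma)m(1+o_P(1))$.

Let $\chi(r)$ be the covered fraction of the large ball, which is computable from the centers. For $2\le r\le2m^2$, a cluster is fully covered if it contains a center and is untouched otherwise. Thus

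$$\pi(r)=(1-\gamma)\Big(\alpha-\frac\Xi\Lambda\Big)+\gamma\chi(r)=(1-\gamma)\alpha+\gamma\chi(r)-\frac\Xi m+o_P(m^{-1/2}),$$

where the remainder does not depend on $r$.

We have $\chi(2)\le2/m$, and $\chi(2m^2)=1$ as soon as the large ball contains a center. So, with probability tending to one, $\pi(2)<\alpha$ and $\pi(2m^2)>\alpha+\varepsilon$. Success then forces $2\le\hat r\le2m^2$. For any fixed $x'>x$, success therefore implies, up to an event of vanishing probability,

$$|\hat\Xi-\Xi|\le x'\sqrt m,\qquad \hat\Xi:=m\big(\gamma\chi(\hat r)-\gamma\alpha-\varepsilon/2\big). \tag{12}$$

*Step 4: the estimation error.* Given $\mathcal F$, the $\lambda_j$ are independent and bounded. Uniformly in $O_j$, their conditional means and variances are

$$\tilde\lambda(O_j)+t\operatorname{Cov}(\lambda,\psi\mid O=O_j)+O(t^2)\qquad\text{and}\qquad \operatorname{Var}(\lambda\mid O=O_j)+O(|t|),$$

where the displayed moments are computed at $t=0$. The law of large numbers gives

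$$E[\Xi\mid\mathcal F]=\sum_j\tilde\lambda(O_j)w_j'+g\tau\sqrt K+o_P(\sqrt K),\qquad \operatorname{Var}(\Xi\mid\mathcal F)=K\sigma^2+o_P(K).$$

Here $\sigma>0$, because $\lambda$ has a conditional density given $O$ and $w\ne0$.

Define $T_K=K^{-1/2}\big(\hat\Xi-\sum_j\tilde\lambda(O_j)w_j'\big)$. This is a randomized statistic of the $O_j$ whose definition does not involve $\tau$. Put $y=x'\sqrt{\mu/(1-\gamma)}$ and $F(z)=\Pr(|z+\sigma Z|\le y)$. By the Berry–Esseen theorem applied conditionally on $\mathcal F$, event (12) has probability $EF(T_K-g\tau)+o(1)$.

This holds for every fixed $\tau$. Theorem 3 therefore bounds the limiting confidence by

$$EF(gZ/\sqrt J)=\Pr\big(\sqrt{(1-\gamma)V}\,|Z|\le x'\big).$$

Let $x'\downarrow x$, $\gamma\downarrow0$ and $\zeta\downarrow0$. ∎

### B. Choice of the Cluster Weights

*Proof of Theorem 2(i).* Here $O$ reduces to $X$. Let $q$ be uniform on an interval of length $\eta$. By continuity, for small $\eta$ the interval can be positioned so that it contains $L$ and $q$ is admissible.

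The statistic $U=\mathbf 1\{X=1\}-\beta X$ satisfies $E[U\mid\lambda]=E[\xi\mid\lambda]$. Hence

$$g=E[(U-\tilde\xi)\tilde\psi].$$

The functions $\tilde\psi$ are dense among the mean-zero, square-integrable functions of $X$. To see this, suppose that such a function $b(X)$ is orthogonal to all of them. Taking $\psi=E[b(X)\mid\lambda]$ shows that $\sum_ib(i)\lambda^i/i!$ vanishes almost everywhere on an interval. So $b=0$.

It follows that $\sup_\psi g^2/J=E(U-\tilde\xi)^2$. By orthogonality, $\sup_\psi V=E(U-\xi)^2/\mu$. A direct calculation gives

$$E[(U-\xi)^2\mid\lambda]=(1-2\beta)\lambda e^{-\lambda}+\beta^2\lambda+\lambda^2e^{-\lambda}.$$

Therefore $\sup_\psi V=\alpha\beta+E[\lambda^2e^{-\lambda}]/\mu$. As $\eta\downarrow0$, this tends to $\alpha\beta+\beta L=\alpha\beta\kappa$. Proposition 2 completes the proof. ∎

For part (ii), we spread the weights over an interval of length at least $L$. The calculation is a variant of the van Trees inequality [18]. A similar variational quotient arises in the estimation of bounded Poisson means [19].

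*Proof of Theorem 2(ii).* For $\eta,A>0$, define on $(0,A)$

$$v(\lambda)=C\lambda^\eta(A-\lambda),\qquad q(\lambda)=e^\lambda v(\lambda)^2/\lambda,$$

where $C$ normalizes $q$. Admissibility means that $\int v^2/\int e^\lambda v^2=\beta$. This ratio is continuous in $A$, tends to 1 as $A\to0$, and tends to 0 as $A\to\infty$. So an admissible $A$ exists. The ratio is at least $e^{-A}$, so $A\ge L$. Integration gives

$$\int v^2=\beta\mu,\qquad \Theta:=\frac{4\int\lambda (v')^2}{\int v^2}=\frac{(2+2\eta)(3+2\eta)}A. \tag{13}$$

Let $s=(\lambda q)'/q=\lambda+2\lambda v'/v$, and take $\psi=\beta s$. This function is square-integrable under $q$. Since $\lambda q$ vanishes at both endpoints, $Es=0$ and $E[sX]=E[s\lambda]=-\mu$. In particular, $\tilde\psi\ne0$.

Let $\mathsf p$ be the joint density of $(\lambda,X,Y)$, and set

$$\Psi_0=w\,\frac{\partial_\lambda(\lambda\mathsf p)}{\mathsf p}=w\,(s+X-\lambda+Y-c\lambda).$$

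Integration by parts gives $\tilde\Psi_0=0$ and $E[\xi\Psi_0]=-E[\lambda w^2]=-\alpha\beta\mu$.

Put $\Psi=\Psi_0+\psi$, so that $\tilde\Psi=\tilde\psi$. Two applications of the Cauchy–Schwarz inequality give

$$\alpha\beta\mu=\big|E[(\xi-\tilde\xi)(\Psi-\tilde\Psi)]-g\big|\le\sigma\|\Psi-\tilde\Psi\|_2+\frac{|g|}{\sqrt J}\|\tilde\Psi\|_2\le\sqrt{\mu V}\,\|\Psi\|_2. \tag{14}$$

It remains to compute the norm of

$$\Psi=w(Y-c\lambda)+\mathbf 1\{X=0\}\frac{2\lambda v'}v-\beta(X-\lambda).$$

The first term is orthogonal to the other two. Using $\int\lambda(v^2)'=-\int v^2$ and (13), we find

$$E\Psi^2=c\alpha\beta\mu+4\int\lambda(v')^2+2\beta\int\lambda(v^2)'+\beta^2\mu=\beta\mu\,(c\alpha+\Theta-\beta).$$

By (14),

$$\frac{\alpha\beta}V\le c+\frac\Theta\alpha\le c+\frac{(2+2\eta)(3+2\eta)}{\alpha L}.$$

Apply Proposition 2 and let $\eta\downarrow0$. ∎

### C. The Cost of Omitting the Training Sample

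**Corollary 1.** *Fix $\alpha,\delta\in(0,1)$, a dimension and a norm. Let $m^*(\varepsilon)$ be the least integer such that, for every $m\ge m^*(\varepsilon)$, some rule with $n=0$ has confidence at least $1-\delta$. Then*

$$\lim_{\varepsilon\downarrow0}\varepsilon^2m^*(\varepsilon)=4\,\alpha\beta\,\kappa\;\Phi^{-1}(1-\delta/2)^2 .$$

*Proof.* Call the right side $a^*$. At tolerance $\sqrt{a/m}$ and for all large $m$, confidence $1-\delta$ is attainable if $a>a^*$, by Theorem 1. It is unattainable if $0<a<a^*$, by Theorem 2(i). The optimal confidence is nondecreasing in the tolerance. Apply the first statement to all $m\ge a/\varepsilon^2$, and the second to $m=\lfloor a/\varepsilon^2\rfloor$. ∎

The training sample required by the empirical quantile obeys the same formula without the factor $\kappa$. This factor is about $3.56$ at $\alpha=0.9$ and $5.65$ at $\alpha=0.99$.

Since $L>\alpha$, we always have $\kappa>2$. So for a given large number of observations, the method of [1] with an even split has strictly higher limiting confidence than every rule that centers a ball at each observation.

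## V. Conclusion

Asymptotically and in the worst case, a center is worth exactly $1/\kappa$ training points when training data are scarce. When the two samples have comparable sizes, its value lies between $1/\kappa$ and $6/(\alpha L)$. We have not determined the exact constant in that regime. The hard distributions depend on $m$, so the lower bounds do not exclude better calibration for a fixed smooth density. The results also concern mass alone, and it remains open how to divide the data when the volume of the set matters as well.
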